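\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\rsf}{\mathsf{r}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\Ryma}{\Rsf^{(\mathrm{YMA+})}_{(\Asf,\Ksf,\Nsf)}}
\newcommand{\Ru}{\Rsf^\star_{\mathrm{u}(\Asf,\Ksf,\Nsf)}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\allowdisplaybreaks

\begin{document}

\title{Hotplug Coded Caching: Short Proofs for Uncoded and Three-File Row-Wise Placements}
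\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hotplug coded caching, each of $K$ users stores $M$ files' worth of a library of $N$ files before it is known which $A$ of them will place a request. Tuninetti recently determined the optimal worst-case load under uncoded placement, for all values of the parameters. We give a short, self-contained proof of this theorem, in which one family of sets indexes both the transmitted bits and the subfiles counted by the converse.
(i) In the achievability, the redundancy lemma of Yu, Maddah-Ali and Avestimehr becomes a single substitution in a polynomial.
(ii) The converse produces the achievable expression directly, with no binomial identity and no need to show that the corner loads form a convex sequence.
The entropy inequality behind the converse also applies to row-wise placement (RWP) in the classical model with $A$ users. For $N=3$, we replace a computer-found converse, known for $A=3$, by a few lines that hold for every $A\geq3$. It follows that, with three files and at least three users, the scheme of G\'omez-Vilardeb\'o is optimal among RWP schemes for all $M\leq3/A$.
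\end{abstract}

\section{Introduction}
Coded caching uses the storage of the users to make one transmission useful to several of them. In the model of Maddah-Ali and Niesen (MAN)~\cite{MAN}, a server with $\Nsf$ files broadcasts to $\Ksf$ users, each with a cache of $\Msf$ files. When the caches hold uncoded symbols, the best worst-case load is known: Wan \emph{et al.}~\cite{WTP} found it for $\Nsf\geq\Ksf$, and Yu, Maddah-Ali and Avestimehr (YMA)~\cite{YMA} in general, after observing that repeated requests make some MAN messages redundant. Small caches can be used better by coding their content, as in the schemes of Chen \emph{et al.}~\cite{CFL} and of G\'omez-Vilardeb\'o (GV)~\cite{GV}.

Ma and Tuninetti~\cite{MT2022,MT2024} defined the \emph{hotplug} model, where the delivery serves only $\Asf$ users, who are identified after the caches have been filled. Their baseline scheme, YMA+, runs YMA with fictitious requests for the offline users. Tuninetti~\cite[Theorem~1]{T} proved that no scheme with uncoded placement does better. The same paper studies row-wise placement (RWP), a class of classical schemes that carry over to the hotplug model at no cost in load. It determines the RWP tradeoff for $\Nsf=\Asf=3$ through a certificate extracted from a linear program~\cite[Theorem~4]{T}.

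Our main goal is a simpler proof of the optimality of YMA+. The same starting inequality also shortens the proofs of the RWP optimality results.

\subsection{Main Contributions}
\emph{(1) Uncoded placement.} We prove~\cite[Theorem~1]{T}, in both directions and for all $(\Asf,\Ksf,\Nsf,\Msf)$, without using any earlier result on caching or index coding (Theorem~\ref{thm:uncoded}). The proof in~\cite{T} imports the YMA decoding argument, and matches its converse to the YMA+ load through a binomial identity and the convexity of a sequence of binomial ratios. We replace the decoding argument by a substitution of variables, and we need neither the identity nor the convexity. The scheme and the subfiles counted by the converse are those of earlier work; Remark~\ref{rem:credit} gives the attributions.

\emph{(2) Converse for RWP.} We obtain the closed-form bound of~\cite[Corollary~3]{T}, and the optimality statements of~\cite[Corollary~4]{T}, without symmetrizing the scheme or optimizing over its conditional entropies (Theorem~\ref{thm:closed} and Corollary~\ref{cor:tight}).

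\emph{(3) RWP with three files.} We derive the converse of~\cite[Theorem~4]{T} from an inequality about a single row. The argument works for $\Nsf=3$ and every $\Asf\geq3$ (Theorem~\ref{thm:three}); the case $\Asf\geq4$ was left open in~\cite{T}.

The only outside result in our proofs is the achievability of the GV points, used in Corollary~\ref{cor:tight} and Theorem~\ref{thm:three}. We do not reprove the Reed--Solomon embedding~\cite[Theorem~2]{T}, nor the full bound of~\cite[Theorem~3]{T} for $\Nsf>\Asf$; our proofs use neither.

\subsection{Notation}
We keep the symbols of~\cite{T}. We write $[a:b]$ for the set of integers from $a$ to $b$, and $[b]$ for $[1:b]$. The family of $t$-subsets of $[\Ksf]$ is $\Omega^t_{[\Ksf]}$, and $F_{[k]}$ stands for $(F_1,\ldots,F_k)$. A binomial coefficient $\binom ab$ with $b>a$ is zero. Entropies are normalized so that a file has entropy one.

\section{Problem Setting}
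In the $(\Asf,\Ksf,\Nsf)$ hotplug model, with $\Asf\leq\Ksf$, the files $F_1,\ldots,F_\Nsf$ are independent and uniform on $\FF_\qsf^\Bsf$. The cache $Z_k$ of user $k\in[\Ksf]$ is a function of the files with $H(Z_k)\leq\Msf$. Once the caches are fixed, a set $\Ic\in\Omega^\Asf_{[\Ksf]}$ of active users and their requests $(d_k:k\in\Ic)$ are revealed to all parties. The server then broadcasts a function $X$ of the files such that
\begin{align}
H(X)\leq\Rsf,\qquad H(F_{d_k}\mid X,Z_k)=0\quad\forall k\in\Ic.
\label{eq:model}
\end{align}
A scheme achieves $(\Msf,\Rsf)$ if it has such an $X$ for every active set and all requests. Optimal loads are infima over the schemes and over $\qsf$ and $\Bsf$. The classical model is the case $\Ksf=\Asf$. Throughout, $\rsf:=\min(\Asf,\Nsf)$.

\paragraph*{Uncoded placement} Here each user stores a subset of the library symbols. We denote by $F_{n,\Wc}$ the symbols of file $n$ that are stored by the users in $\Wc\subseteq[\Ksf]$ and by no one else, and by $\Ru(\Msf)$ the optimal load.

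\paragraph*{Row-wise placement} Here $\Ksf=\Asf$, file $n$ is cut into equal parts $F_{n,1},\ldots,F_{n,\Asf}$, and $Z_k$ is a function of the $k$-th row $(F_{1,k},\ldots,F_{\Nsf,k})$. The optimal load is $\Rsf^\star_{\row(\Asf,\Nsf)}(\Msf)$, for $\Msf\leq\Nsf/\Asf$. Our converses allow cache functions that are nonlinear and differ from user to user.

\section{Known Results}

\subsection{YMA+ (uncoded) scheme~\cite{MT2022} for hotplug}
For $t\in[0:\Ksf]$, let
\begin{align}
c_t:=\frac{\binom{\Ksf}{t+1}-\binom{\Ksf-\rsf}{t+1}}{\binom{\Ksf}{t}}.
\label{eq:ct}
\end{align}
The YMA+ load is the lower convex envelope of the points $(\Nsf t/\Ksf,c_t)$. This envelope is convex, non-negative and zero at $\Msf=\Nsf$, so it is non-increasing. It can therefore be written as
\begin{align}
\Ryma(\Msf)=\min\Big\{\sum_tp_tc_t:\ \sum_tp_t\frac{\Nsf t}{\Ksf}\leq\Msf\Big\},
\label{eq:env}
\end{align}
where $p$ ranges over the probability distributions on $[0:\Ksf]$. We take~\eqref{eq:env} as a definition, and prove its achievability in the Appendix.

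\subsection{GV (row-wise) scheme~\cite{GV} for classical coded caching}
For $\Nsf\leq\Asf$, the classical model with $\Asf$ users admits RWP schemes that achieve
\begin{align}
(\Msf,\Rsf)=\Big(\frac{\Nsf}{\Asf g},\ \Nsf-\frac{\Nsf(\Nsf+1)}{\Asf(g+1)}\Big),\quad g\in[\Nsf];
\label{eq:GV}
\end{align}
see Corollary~1.1 and Section~IV-B in the arXiv version of~\cite{GV}. Empty caches achieve $(0,\Nsf)$. Memory sharing preserves RWP, because the rows of the component schemes can be concatenated.

\section{Main Results}
Each theorem below is followed by the idea of its proof. The Appendix contains the complete arguments.

\subsection{Uncoded placement for hotplug}
\begin{thm}[Optimality of YMA+~{\cite[Theorem~1]{T}}]
\label{thm:uncoded}
For all $\Asf\leq\Ksf$, all $\Nsf$ and all $\Msf\in[0,\Nsf]$,
\begin{align*}
\Ru(\Msf)=\Ryma(\Msf).
\end{align*}
\end{thm}
{\it Proof Sketch:}
The numerator of~\eqref{eq:ct} is the size of
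\begin{align}
\Lc_t:=\big\{\Sc\in\Omega^{t+1}_{[\Ksf]}:\ \Sc\cap[\rsf]\neq\emptyset\big\}.
\label{eq:L}
\end{align}
For achievability, the MAN messages are the coefficients of a polynomial $Y$. After renaming the users, the server sends a part $X$ of $Y$ with at most one bit per set in $\Lc_t$. A substitution $\sigma$ annihilates $Y$ and fixes the unsent part, so the unsent part equals $\sigma(X)$.

For the converse, each $\Sc\in\Lc_t$ names the subfile $F_{j,\Sc\setminus\{j\}}$ with $j=\min\Sc$. The transmission and the rest of the library determine these subfiles, so the load is at least their total size. Averaged over the names of the users and files, this size is $\sum_tp_tc_t$ for a distribution $p$ that is feasible in~\eqref{eq:env}.
\hfill$\square$

\begin{rem}[What is simpler]
The converse in~\cite{T} groups its subfiles by the user who decodes them. It thus arrives at the coefficient $\sum_{i\in[\rsf]}\binom{\Ksf-t}{i}/\binom{\Ksf}{i}$, which must be identified with $c_t$. It then uses that $(c_t)$ is monotone and convex (for the latter, see~\cite[Appendix~J]{YMA2}), and applies Jensen's inequality. Indexing the subfiles by $\Lc_t$ gives $c_t$ at once, and the bound is already of the form~\eqref{eq:env}. On the achievability side, the observation $\sigma(Y)=0$ replaces the parity count over choices of one user per requested file in~\cite[Lemma~1]{YMA}.
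\end{rem}

\begin{rem}[What is inherited]
\label{rem:credit}
The placement is due to~\cite{MAN}, the choice of messages to~\cite{YMA}, and the fictitious requests to~\cite{MT2022}. Our starting inequality (Lemma~\ref{lem:chain}) is a form of the sequential decoding argument behind the acyclic index coding bound~\cite{BBJK,WTP} and~\cite[Lemma~2]{YMA2}. The subfiles that we count form the acyclic set used in~\cite{WTP,T}, and averaging over users and files goes back to~\cite{WTP,YMA}.

We claim no priority for writing files as polynomials. Our ring is the exterior algebra over $\FF_2$, and exterior algebra is an established tool for storage codes~\cite{DLW}. A companion paper of~\cite{T} embeds YMA in Reed--Muller codes~\cite{TRM}, and a signed version of the YMA redundancy appears in~\cite{WSJTC}.
\end{rem}

\subsection{Converse for RWP in the classical model}
\begin{thm}[Closed-form RWP converse]
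\label{thm:closed}
For all $\Asf$, $\Nsf$ and $\Msf\in[0,\Nsf/\Asf]$,
\begin{align}
\Rsf^\star_{\row(\Asf,\Nsf)}(\Msf)\geq\rsf-\sum_{j\in[\rsf]}\min\Big(\Msf,\frac j\Asf\Big).
\label{eq:closed}
\end{align}
\end{thm}
{\it Proof Sketch:}
Reveal all but $\rsf$ files, and decode the others one at a time. When $j$ files remain, the next cache has conditional entropy at most $\min(\Msf,j/\Asf)$.
\hfill$\square$

For $\Nsf\leq\Asf$, \eqref{eq:closed} is~\cite[Corollary~3]{T}, which is shown there to be the exact value of the bound in~\cite[Theorem~3]{T}.

\begin{cor}[RWP optimality~{\cite[Corollary~4]{T}}]
\label{cor:tight}
Equality holds in~\eqref{eq:closed} in two cases:
(I) $2\leq\Nsf\leq\Asf$ and $\Asf\Msf\leq\Nsf/(\Nsf-1)$;
(II) $\Asf\Msf=\Nsf$.
\end{cor}

\subsection{Optimality of GV among RWP schemes for three files}
\begin{thm}[RWP tradeoff for $\Nsf=3\leq\Asf$]
\label{thm:three}
For $\Asf\geq3$ and $\Msf\in[0,3/\Asf]$, the load $\Rsf^\star_{\row(\Asf,3)}(\Msf)$ equals
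\begin{align}
\max\Big\{3-3\Msf,\ \ 3-\frac1\Asf-2\Msf,\ \ 3-\frac2\Asf-\frac43\Msf\Big\}.
\label{eq:three}
\end{align}
\end{thm}
{\it Proof Sketch:}
Only the last term needs a new argument. Let three users decode in turn, with user~2 in the middle. The first cache contributes at most $\Msf$ and the last at most $1/\Asf$, so the middle one contributes at least $3-\Rsf-\Msf-1/\Asf$. We do this three times, with a different file decoded first each time. The three contributions of user~2 add up to at most the entropy of its cache plus that of its row (Lemma~\ref{lem:row}), hence to at most $\Msf+3/\Asf$.
\hfill$\square$

\begin{rem}
For $\Asf=3$ this is~\cite[Theorem~4]{T}, proved there by combining $14$ Shannon inequalities for a symmetrized scheme. We arrived at Lemma~\ref{lem:row} by reorganizing that certificate, to which we owe the idea of conditioning on entries of a single row. The new proof uses two demand vectors and no symmetrization. Through the embedding of~\cite[Theorem~2]{T}, the load~\eqref{eq:three} is also achievable in the $(\Asf,\Ksf,3)$ hotplug model for every $\Ksf\geq\Asf\geq3$.
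\end{rem}

\section{Examples}
\paragraph{Uncoded placement with $(\Asf,\Ksf,\Nsf)=(3,4,2)$}
Take $t=1$, so that $\Msf=\frac12$, $\Lc_1=\{12,13,14,23,24\}$ and $c_1=\frac54$. Let users $1,2,3$ request files $1,2,1$, and assign file~$2$ to the offline user~$4$. With $f_n:=\sum_kF_{n,\{k\}}x_k$ and the rule $x_k^2=0$, the six MAN messages $Y_{ij}$ are the coefficients of
\begin{align*}
Y=(x_1+x_3)f_1+(x_2+x_4)f_2.
\end{align*}
Over $\FF_2$, setting $x_1=x_3$ and $x_2=x_4$ makes $Y$ vanish. The coefficient of $x_3x_4$ then gives $Y_{34}=Y_{12}+Y_{14}+Y_{23}$, so the five messages indexed by $\Lc_1$ suffice. In the converse, the same five sets name the subfiles $F_{1,\{2\}}$, $F_{1,\{3\}}$, $F_{1,\{4\}}$, $F_{2,\{3\}}$ and $F_{2,\{4\}}$.

\paragraph{RWP with $\Nsf=3$ and $\Asf=4$}
By Theorem~\ref{thm:three}, the RWP tradeoff has corners $(0,3)$, $(\frac14,\frac94)$, $(\frac38,2)$ and $(\frac34,\frac32)$. At $\Msf=\frac12$ the optimal RWP load is $\frac{11}6$, while~\eqref{eq:closed} gives only $\frac74$.

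\section{Conclusions}
Both directions of the optimality of YMA+ under uncoded placement come down to counting the sets of users that meet $[\rsf]$. The chain-rule inequality used in that converse also gives the closed-form RWP bound and, together with an inequality about one row, the exact RWP tradeoff for three files and at least three users. Our arguments do not settle the RWP tradeoff for $4\leq\Nsf\leq\Asf$ and $\frac{\Nsf}{\Nsf-1}<\Asf\Msf<\Nsf$, nor whether the hotplug tradeoff with unrestricted placement depends on $\Ksf$.

\section*{Use of AI disclosure}
This paper was written by an AI model (Anthropic's Claude). None of its proofs relies on a numerical computation.

\appendix[Proofs]

\subsection{A chain-rule inequality}
The names of the users and of the files play no role in the model, so the next lemma may be applied after any renaming.

\begin{lem}
\label{lem:chain}
Consider any scheme that achieves $(\Msf,\Rsf)$, and a delivery in which each user $k\in[\rsf]$ is active and requests file $k$. For every function $E$ of the library,
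\begin{align*}
\Rsf\geq H(F_{[\rsf]}\mid E)-\sum_{k\in[\rsf]}H(Z_k\mid X,E,F_{[k-1]}).
\end{align*}
\end{lem}
\begin{proof}
By the chain rule,
\begin{align*}
H(F_{[\rsf]}\mid E)\leq H(X)+\sum_{k\in[\rsf]}H(F_k\mid X,E,F_{[k-1]}).
\end{align*}
By~\eqref{eq:model}, $H(X)\leq\Rsf$ and $F_k$ is a function of $(X,Z_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uncoded}}
Recall from~\eqref{eq:ct} and~\eqref{eq:L} that $|\Lc_t|=c_t\binom\Ksf t$.

\emph{Converse.} Fix a scheme with uncoded placement that achieves $(\Msf,\Rsf)$. Let $p_t$ be the fraction of the library symbols that are stored by exactly $t$ users. Adding the $\Ksf$ memory constraints gives $\sum_tp_t\Nsf t\leq\Ksf\Msf$, so $p$ is feasible in~\eqref{eq:env}.

For $\Sc\in\bigcup_t\Lc_t$, call $P_\Sc:=F_{j,\Sc\setminus\{j\}}$, where $j=\min\Sc\leq\rsf$, the \emph{pivot} of $\Sc$. Different sets have different pivots. Let $E$ consist of all the subfiles that are not pivots. If user $k$ stores $P_\Sc$, then $k\in\Sc\setminus\{j\}$ and so $j<k$. Thus $Z_k$ is a function of $(E,F_{[k-1]})$, and Lemma~\ref{lem:chain} gives
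\begin{align}
\Rsf\geq H(F_{[\rsf]}\mid E)=\sum_t\sum_{\Sc\in\Lc_t}H(P_\Sc).
\label{eq:pivots}
\end{align}
Any $\rsf$ users can be active together and can request any $\rsf$ files. Hence~\eqref{eq:pivots} holds under each of the $\Ksf!\,\Nsf!$ renamings of the users and files. Under a uniformly random renaming, the pivot of $\Sc\in\Lc_t$ is uniform among the $\Nsf\binom\Ksf t$ subfiles $F_{n,\Wc}$ with $|\Wc|=t$, whose entropies add up to $\Nsf p_t$. Taking expectations,
\begin{align*}
\Rsf\geq\sum_t|\Lc_t|\frac{p_t}{\binom\Ksf t}=\sum_tp_tc_t\geq\Ryma(\Msf).
\end{align*}

\emph{Achievability.} It is enough to achieve $(\Nsf t/\Ksf,c_t)$ for each $t\in[0:\Ksf]$. Indeed, running the scheme for $t$ on a fraction $p_t$ of every file covers all rational $p$ in~\eqref{eq:env}. Every feasible $p$ is a limit of feasible rational ones, obtained by rounding $p_1,\ldots,p_\Ksf$ down and adding the excess to $p_0$.

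Let file $n$ consist of one bit $F_{n,\Wc}$ for each $\Wc\in\Omega^t_{[\Ksf]}$, stored by the users in $\Wc$. This takes memory $\Nsf t/\Ksf$. At delivery, give each offline user the request of some active user, so that $e\leq\rsf$ distinct files are requested. Rename the users and files so that $d_n=n$ for $n\in[e]$.

We work in the commutative ring
\begin{align*}
\Lambda:=\FF_2[x_1,\ldots,x_\Ksf]/(x_1^2,\ldots,x_\Ksf^2),
\end{align*}
which has the basis $x_\Sc:=\prod_{k\in\Sc}x_k$, $\Sc\subseteq[\Ksf]$. Put
\begin{gather*}
f_n:=\sum_{\Wc}F_{n,\Wc}\,x_\Wc,\qquad \ell_n:=\sum_{k:\,d_k=n}x_k,\\
Y:=\sum_{k\in[\Ksf]}x_kf_{d_k}=\sum_{n\in[e]}\ell_nf_n.
\end{gather*}
All terms of $Y$ have degree $t+1$, and the coefficient of $x_\Sc$ is $Y_\Sc=\sum_{j\in\Sc}F_{d_j,\Sc\setminus\{j\}}$. A user $k$ who knows $Y$ obtains each missing bit $F_{d_k,\Wc}$, $k\notin\Wc$, from $Y_{\Wc\cup\{k\}}$, because it stores all the other summands.

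Write $Y=X+Y'$, where $X$ collects the terms that contain at least one of $x_1,\ldots,x_e$. The server sends the coefficients of $X$. These are at most $|\Lc_t|$ bits, so the load is at most $c_t$.

It remains to recover $Y'$ from $X$. Let $\sigma$ substitute $x_n+\ell_n$ for $x_n$, for all $n\in[e]$, and leave the other variables unchanged. Every linear form in $\Lambda$ has square zero, so $\sigma$ is a well-defined ring homomorphism. The only one of $x_1,\ldots,x_e$ that occurs in $\ell_n$ is $x_n$, so $\sigma(\ell_n)=\ell_n+\ell_n=0$. None of them occurs in $Y'$, so $\sigma(Y')=Y'$. Therefore
\begin{align*}
0=\sum_{n\in[e]}\sigma(\ell_n)\sigma(f_n)=\sigma(Y)=\sigma(X)+Y'.
\end{align*}
Since $\sigma$ depends only on the requests, every active user can compute $Y=X+\sigma(X)$ and decode. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:closed}}
Apply Lemma~\ref{lem:chain} with $E=(F_{\rsf+1},\ldots,F_\Nsf)$, so that $H(F_{[\rsf]}\mid E)=\rsf$. Given $(E,F_{[k-1]})$, the cache $Z_k$ is a function of $F_{k,k},\ldots,F_{\rsf,k}$. The $k$-th term of the sum is thus at most $\min(\Msf,(\rsf-k+1)/\Asf)$. \hfill$\square$

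\subsection{Proof of Corollary~\ref{cor:tight}}
(I) The right-hand side of~\eqref{eq:closed} is at least $\Nsf-\Nsf\Msf$ and at least $\Nsf-\frac1\Asf-(\Nsf-1)\Msf$. The first line joins $(0,\Nsf)$ to the point~\eqref{eq:GV} with $g=\Nsf$, and the second joins that point to the one with $g=\Nsf-1$. Memory sharing achieves both segments.

(II) At $\Asf\Msf=\Nsf$, the bound is $\rsf-\frac{\rsf(\rsf+1)}{2\Asf}$, which equals $c_1$ for $\Ksf=\Asf$. It is achieved by the scheme of Theorem~\ref{thm:uncoded} with $t=1$, in which every user stores its own row. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:three}}
\begin{lem}[One-row inequality]
\label{lem:row}
Let $X$, $Z$ and $T=(T_1,T_2,T_3)$ be random variables with finite ranges. If $Z$ is a function of $T$, and $T_2$ is a function of $(X,Z)$, then
\begin{multline*}
H(Z\mid X,T_1)+H(Z\mid X,T_3)+H(Z\mid T_2)\\
\leq H(Z)+H(T).
\end{multline*}
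\end{lem}
\begin{proof}
Because $T$ determines $Z$,
\begin{align*}
H(Z\mid X,T_1)&\leq H(T\mid X)-H(T_1\mid X),\\
H(Z\mid X,T_3)&\leq H(T_1\mid X)+H(T_2).
\end{align*}
The left-hand side of the claim is thus at most $H(T\mid X)+H(Z,T_2)$. Because $(X,Z)$ determines $T_2$,
\begin{align*}
H(T\mid X)&\leq H(Z)+H(T\mid X,Z)\\
&\leq H(Z)+H(T\mid Z,T_2)\\
&=H(Z)+H(T)-H(Z,T_2).\qedhere
\end{align*}
\end{proof}

\emph{Converse.} The first two terms of~\eqref{eq:three} are lower bounds by Theorem~\ref{thm:closed}. For the third, fix an RWP scheme that achieves $(\Msf,\Rsf)$. Let $T=(T_1,T_2,T_3)$, with $T_n:=F_{n,2}$, be the row of user~2, and put $\Delta:=3-\Rsf-\Msf-1/\Asf$. Users other than $1,2,3$ request file~$1$ throughout.

Suppose that $d_1,d_2,d_3$ are distinct, and let $\{i,j\}=\{1,3\}$. Lemma~\ref{lem:chain}, with $E$ constant and the users in the order $i,2,j$, gives
\begin{align*}
3-\Rsf\leq H(Z_i)+H(Z_2\mid X,F_{d_i})+H(Z_j\mid F_{d_i},F_{d_2}).
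\end{align*}
The first term is at most $\Msf$. The last is at most $1/\Asf$, since only one entry of row $j$ is still unknown. As $T_{d_i}$ is a part of $F_{d_i}$,
\begin{align}
\Delta\leq H(Z_2\mid X,T_{d_i}).
\label{eq:middle}
\end{align}
For the requests $(2,1,3)$ and $i=1$, dropping the transmission from the conditioning in~\eqref{eq:middle} gives $\Delta\leq H(Z_2\mid T_2)$. Now let $X$ be the transmission for the requests $(1,2,3)$. With $i=1$ and $i=3$, \eqref{eq:middle} gives $\Delta\leq H(Z_2\mid X,T_1)$ and $\Delta\leq H(Z_2\mid X,T_3)$. Moreover, $(X,Z_2)$ determines $F_2$ and hence $T_2$. By Lemma~\ref{lem:row},
\begin{align*}
3\Delta\leq H(Z_2)+H(T)\leq\Msf+\frac3\Asf,
\end{align*}
which is $\Rsf\geq3-\frac2\Asf-\frac43\Msf$.

\emph{Achievability.} The corners of~\eqref{eq:three} are $(0,3)$, $(\frac1\Asf,3-\frac3\Asf)$, $(\frac3{2\Asf},3-\frac4\Asf)$ and $(\frac3\Asf,3-\frac6\Asf)$. The last three are the points~\eqref{eq:GV} with $g=3,2,1$, and memory sharing achieves the segments between the corners. \hfill$\square$

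\end{document}
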